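\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Mh}{{\MM^h}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof that Manifold Moving Least Squares Approximates the Riemannian Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold Moving Least-Squares (Manifold-MLS) turns a point cloud of resolution $h$, sampled from a closed $C^k$ submanifold $\MM\subset\RR^D$, into an approximant $\Mh$ and a map $\PP:\MM\to\Mh$. A theorem of Sober, Ravier and Daubechies states that $\PP$ changes geodesic distances by a factor $1+O(h^{k-1})$. We give a short proof, which obtains the differential of $\PP$ by differentiating the polynomial reproduction identity once. It uses no charts or curvature bounds for $\Mh$, and no earlier theorem about moving least squares. For the usual weight functions, interpolatory or not, the same computation improves the factor to $1+O(h^k)$, uniformly over all pairs of points.
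\end{abstract}

\section{Introduction}

Data in a high dimensional space are often modeled as samples of a manifold of low dimension. The relevant distance between two data points is then measured along the manifold, and it has to be recovered from the samples alone.

The classical estimate is the length of a shortest path in a neighborhood graph \cite{BSLT}. Other methods solve the eikonal equation on a mesh \cite{KS} or on a thickening of the cloud \cite{MS}. For $C^2$ manifolds sampled at resolution $h$, Arias-Castro and Chau \cite{AC} showed that the optimal relative error has order $h^2$. For $n$ random samples of a $d$-dimensional $C^k$ manifold, Aamari, Berenfeld and Levrard \cite{ABL} obtained the rate $(\log n/n)^{k/d}$, which is optimal up to logarithms. These results concern other estimators than the one studied here, which is the Manifold-MLS projection $\PP:\MM\to\Mh$ of Sober and Levin \cite{SL}. For that projection, the main theorem of Sober, Ravier and Daubechies \cite{SRD} is the estimate
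\begin{equation}\label{eq:SRD}
\rho_{\Mh}(\PP(p_1),\PP(p_2))=\rho_\MM(p_1,p_2)\,(1+O(h^{k-1})),
\end{equation}
where $\rho$ denotes geodesic distance. Their derivative estimates were later applied to optimization on sampled manifolds \cite{SAS}.

The only proof of \eqref{eq:SRD} that we know is the original one. It starts from the injectivity, smoothness and convergence theorems of \cite{SL} and the derivative estimates of \cite{Mirzaei}. It compares local charts of $\MM$ and $\Mh$ through a common interpolant, transfers a geodesic chart by chart, and closes the gaps between the pieces. This requires bounds, independent of $h$, on the $C^k$ norms of the charts of $\Mh$ and on its reach.

The contribution of this paper is a direct proof that needs none of these ingredients. The projection has the form $\PP(p)=\sum_i a_i(p)r_i$, where the $r_i$ are the samples and the coefficients reproduce polynomials in a moving coordinate system. Differentiating the reproduction identity along a unit tangent vector $v$ gives, for the usual weights,
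\[
D\PP\,v=v+\nu+O(h^k),\qquad \nu\text{ almost normal to }\MM,\quad |\nu|=O(h^{k-1}).
\]
Integration along paths then yields \eqref{eq:SRD}, and even the order $h^k$. The computation needs two bounds, both proved below. The coefficients are controlled by one nonsingular linear system (Lemma \ref{lem:coef}). The coordinate system is controlled by a rescaling that turns its definition into a small perturbation of linear regression (Lemma \ref{lem:frame}).

Several ideas are borrowed. The linear system is a normalization of the Backus--Gilbert form of moving least squares \cite{BS,Levin}. Subtracting a Taylor polynomial in the differentiated reproduction identity is standard when the polynomial space does not move \cite{Mirzaei,HRW}. The comparison of the fitted plane with a tangent plane follows \cite{SL,SRD}. Lengths are compared through bi-Lipschitz maps and nearest-point projection in \cite{AC}. The gain of one order from a normal error is familiar from surface finite elements \cite{Demlow}. What we add is the uniform control of the moving plane, and the observation that its rotation can be absorbed by a second use of polynomial reproduction.

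\section{Definitions, Assumptions and the Projection}

We write $|\cdot|$ for the Euclidean norm, $P_H$ for the orthogonal projection onto a subspace $H$, and $P_H^\perp=I-P_H$. The polynomials of degree at most $k-1$ on $\RR^d$ form the space $\Pi_{k-1}^d$. For a polynomial or an affine map, $\norm{\cdot}$ is the maximum norm on the unit ball. The geodesic distance $\rho_S$ on a set $S\subset\RR^D$ is the infimum of the lengths of paths in $S$.

\subsection{Moving Least-Squares Coefficients}

Take sites $\xi_1,\dots,\xi_N\in\RR^d$ with weights $w_i\in[0,\infty]$. To treat zero and infinite weights together, put $\omega_i=w_i/(1+w_i)\in[0,1]$. Consider the square linear system
\begin{equation}\label{eq:system}
(1-\omega_i)\,a_i=\omega_i\,\lambda(\xi_i)\quad(1\le i\le N),\qquad
\sum_i a_i\pi(\xi_i)=\pi(0)\quad(\pi\in\Pi_{k-1}^d)
\end{equation}
in the unknowns $a\in\RR^N$ and $\lambda\in\Pi_{k-1}^d$. A solution evaluates the weighted least-squares fit $\pi^*$ to any data $f_i$:
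\begin{equation}\label{eq:value}
\pi^*(0)=\sum_i a_if_i .
\end{equation}
Indeed, for finite weights $a_i=w_i\lambda(\xi_i)$, so the normal equations give $\sum_i a_i(\pi^*(\xi_i)-f_i)=0$. If $w_j=\infty$ and $\xi_j=0$, then $a_i=\delta_{ij}$, $\lambda=0$ solves \eqref{eq:system}, and \eqref{eq:value} is the usual interpolation convention.

\begin{lemma}\label{lem:coef}
Fix $N$, $B$, $\kappa>0$ and $\bar\omega<1$. Let $\KK$ be the set of configurations $(\xi_i,\omega_i)_{i\le N}$ in which all $|\xi_i|\le B$, at most one $\omega_i$ exceeds $\bar\omega$, and
\begin{equation}\label{eq:unisolvent}
\sum_i\omega_i\,\pi(\xi_i)^2\ge\kappa\norm{\pi}^2\qquad(\pi\in\Pi_{k-1}^d).
\end{equation}
Near $\KK$, the system \eqref{eq:system} has a unique solution, which depends smoothly on the configuration. The solution and its first derivatives are bounded on $\KK$.
\end{lemma}

\begin{proof}
The set $\KK$ is compact and the matrix of the system is polynomial in the configuration. So it suffices to show that on $\KK$ the homogeneous system has only the zero solution. In that system $\omega_i=1$ forces $\lambda(\xi_i)=0$, and the choice $\pi=\lambda$ gives $\sum_{\omega_i<1}w_i\lambda(\xi_i)^2=0$. Hence $\lambda=0$ by \eqref{eq:unisolvent}. Then all but at most one of the $a_i$ vanish, and $\pi=1$ shows that the last one does too.
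\end{proof}

\subsection{Manifold Moving Least-Squares}\label{sec:MMLS}

We recall the setting of \cite{SRD}.

\subsubsection*{Sampling Assumptions}
\begin{enumerate}
\item $\MM\subset\RR^D$ is a compact $d$-dimensional $C^k$ submanifold without boundary, where $k\ge2$. Its reach is denoted by $\tau>0$.
\item The samples $R=\{r_i\}\subset\MM$ have fill distance $h=\max_{p\in\MM}\dist(p,R)$ and are quasi-uniform: $|r_i-r_j|\ge 2h/c_{\rm qu}$ for $i\ne j$.
\end{enumerate}

\subsubsection*{Weights and Injectivity Conditions}
The weights are $\theta_1(t)=\Psi(t/h)$ and $\theta_2(t)=\Phi(t/h)$. The profiles $\Psi,\Phi$ are nonincreasing with support $[0,c_1]$, where $c_1>3$. They are smooth; we use only that $z\mapsto\Psi(|z|)$ is $C^3$ on $\RR^D$ and that $\Phi$ is $C^1$ on $(0,\infty)$. The value $\Phi(0)=\lim_{t\to0}\Phi(t)$ is infinite in \cite{SRD}, and we allow it to be finite as well. We set
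\[
\omega=\frac{\Phi}{1+\Phi}:[0,\infty)\to[0,1],\qquad \mu=\tau/2 .
\]

The projection of a point $p\in\MM$ is computed in two steps.

\medskip\noindent\textbf{Step 1: the coordinate system.} Choose a point $q=q(p)$ and a $d$-dimensional subspace $H=H(p)$ minimizing
\[
J(q,H)=\sum_i\dist(r_i-q,H)^2\,\theta_1(|r_i-q|)
\]
among the \emph{admissible} pairs, which are those with
\begin{equation}\label{eq:constraints}
p-q\perp H,\qquad |q-p|<\mu,\qquad \dist(q,R)<h .
\end{equation}

\noindent\textbf{Step 2: the polynomial fit.} Put $x_i=P_H(r_i-q)=P_H(r_i-p)$. Let $\pi^*:H\to\RR^D$ be the polynomial of degree at most $k-1$ minimizing
\[
\sum_{|r_i-p|\le\mu}|\pi(x_i)-r_i|^2\,\theta_2(|x_i|).
\]
Then $\PP(p)=\pi^*(0)$ and $\Mh=\PP(\MM)$. We write $\omega_i(p)=\omega(|x_i|/h)$ for the samples in this sum, and $\omega_i(p)=0$ for the others.

\subsubsection*{Well-Posedness}
Any statement about $\PP$ presupposes that the two steps can be solved. We take this to mean the following, for every $p\in\MM$.
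\begin{enumerate}
\item[(W1)] The minimum in Step 1 is attained.
\item[(W2)] The least-squares matrix of Step 2 is uniformly invertible. That is, \eqref{eq:unisolvent} holds for the sites $x_i/h\in H\simeq\RR^d$ and the numbers $\omega_i(p)$, with $\kappa$ independent of $p$ and $h$.
\end{enumerate}

\begin{remark}
These conditions, like the scaling of $\theta_1$, spell out conventions that are implicit in Theorem 1 of \cite{SRD}. There, a unique minimizer in Step 1 is inherited from an assumption of \cite{SL}; we prove the uniqueness. Invertibility in Step 2 is a hypothesis of \cite[Lemmas 1 and 2]{SRD}, and its uniformity comes from results of \cite{Levin,Wendland,Mirzaei} in which the support is a large enough multiple of $h$. Appendix \ref{sec:app} shows that (W2) is automatic for $c_1>2(k-1)^2$, and that (W1) is automatic if the last radius in \eqref{eq:constraints} is slightly enlarged.
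\end{remark}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:MMLS} there are $h_0,C>0$, depending only on $\MM,k,c_{\rm qu},\Psi,\Phi,\kappa$, with the following property. Let $h\le h_0$, let $p_1,p_2$ lie in the same component of $\MM$, and put
\[
\rho=\rho_\MM(p_1,p_2),\qquad \rho^h=\rho_\Mh(\PP(p_1),\PP(p_2)).
\]
\begin{enumerate}
\item[(a)] If $\omega$ is Lipschitz, then $|\rho^h-\rho|\le Ch^k\rho$.
\item[(b)] For every $\Phi$, we have $|\rho^h-\rho|\le Ch^{k-1}(\rho+h)$.
\end{enumerate}
For points in different components both distances are infinite.
\end{theorem}

Part (b) gives \eqref{eq:SRD}, with one constant, for each pair $p_1\ne p_2$ as soon as $h\le\min(h_0,\rho)$. This is Theorem 1 of \cite{SRD}. Part (a) gives it for all pairs at once, however close, and with one more power of $h$. Its hypothesis says only that $1/\Phi$ has a bounded derivative near $0$. This holds for smooth finite weights and for the usual singularities $t^{-s}$ with $s\ge1$. Some such hypothesis is necessary: for the singularity $t^{-1/2}$, the ratio $\rho^h/\rho$ can be unbounded over close pairs (Appendix \ref{sec:example}).

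\section{Proof of Theorem \ref{thm:main}}

Throughout, $h$ is small. The constants $c,C>0$, and those in $O(\cdot)$, depend only on the data listed in the theorem. We use the following standard facts.

\begin{enumerate}
\item[(G1)] For $p,r\in\MM$ we have $\dist(r-p,T_p\MM)\le|r-p|^2/(2\tau)$ \cite[Theorem 4.18]{Federer}. Consequently, if $\norm{P_H-P_{T_p\MM}}\le1/8$ and $|r-p|\le3\tau/4$, then
\begin{equation}\label{eq:chord}
|r-p|\le2\,|P_H(r-p)| .
\end{equation}
\item[(G2)] For such $H$, the map $r\mapsto P_H(r-p)$ on $\MM$ has a local inverse $\varphi$ with $\varphi(0)=p$. By compactness, its domain and image contain neighborhoods of fixed size, and its derivatives up to order $k$ are bounded by $C$. Also, $p\mapsto P_{T_p\MM}$ is Lipschitz, $\rho_\MM(p,p')\le C|p-p'|$ on each component, and unit speed shortest paths are $C^2$ with $|\ddot\gamma|\le C$.
\item[(G3)] For $\epsilon<\tau$, the nearest-point projection onto $\MM$ is $\tau/(\tau-\epsilon)$-Lipschitz on the $\epsilon$-neighborhood of $\MM$ \cite[Theorem 4.8(8)]{Federer}.
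\end{enumerate}
Since the samples are separated, a ball of radius $O(h)$ contains $O(1)$ of them. All the sums below therefore have $O(1)$ nonzero terms.

\subsection{The Moving Coordinate System}

\begin{lemma}\label{lem:frame}
The minimizer in Step 1 is unique, and $E(p)=P_{H(p)}$ satisfies $\norm{E(p)-P_{T_p\MM}}\le Ch$. Near each point of $\MM$, the map $E$ extends to a $C^2$ map on an open subset of $\RR^D$, with $\norm{DE}\le C$ and $\norm{D^2E}\le C/h$.
\end{lemma}

\begin{proof}
The first constraint in \eqref{eq:constraints} says that $q$ is the foot of the perpendicular from $p$ to the affine plane $q+H$. So Step 1 is a minimization over an open set of affine planes.

\emph{The minimum is $O(h^4)$.} Let $r$ be a sample nearest to $p$. A plane through $r$ has $|q-r|^2+|q-p|^2\le h^2$. It is therefore admissible unless $q=p\ne r$, and an arbitrarily small rotation about $r$ removes that exception. So the minimum is at most the value of $J$ on the plane $r+T_p\MM$, which is $O(h^4)$ by (G1).

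\emph{An admissible plane with $J=O(h^4)$ is nearly tangent.} Move the origin to a sample $r_j$ with $|r_j-q|<h$. Put $T=T_{r_j}\MM$ and $\psi_i=\theta_1(|r_i-q|)$. By (G1), the samples within $(c_1+4)h$ of the origin have the form
\[
r_i=hu_i+h^2v_i,\qquad u_i\in T,\quad v_i\in T^\perp,\quad |u_i|,|v_i|\le C .
\]
Let $\varepsilon=(c_1-3)/3$ and let $e\in T$ be a unit vector. Some sample $r_i$ is within $h$ of the point of $\MM$ lying over $(1+\varepsilon)he$. It satisfies $\langle u_i,e\rangle\ge\varepsilon$ and $|r_i-q|\le(3+2\varepsilon)h$, so both $\psi_i$ and $\psi_j$ are at least $\Psi(3+2\varepsilon)>0$. Since $u_j=0$, we obtain
\begin{equation}\label{eq:span}
\sum_i\psi_i\,|m(u_i)|^2\ge c\norm{m}^2\qquad\text{for every affine map $m$ on $T$.}
\end{equation}
(For scalar $m$, take $e$ along its gradient. Then sum over coordinates.)

Apply \eqref{eq:span} to $m(u)=P_H^\perp(u-q/h)$. Since $|m(u_i)|\le\dist(r_i-q,H)/h+Ch$, we get $\norm{m}\le Ch$. This means that $|P_H^\perp q|\le Ch^2$ and $\norm{P_H-P_T}=\norm{P_H^\perp P_T}\le Ch$. Now $|p|\le\mu+h$ and $|P_Hp|=|P_Hq|<h$, so \eqref{eq:chord} gives $|p|\le2h$. With $q-p=P_H^\perp(q-p)$, (G1) and (G2), it follows that
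\begin{equation}\label{eq:close}
|q-p|\le Ch^2,\qquad \norm{P_H-P_{T_p\MM}}\le Ch .
\end{equation}

\emph{On nearly tangent planes, $J$ is convex.} Keep these coordinates, for a minimizer $(q,H)$ at $p$. To an affine map $\ell:T\to T^\perp$ with linear part $L$, associate the plane $A_\ell=\{hu+h^2\ell(u):u\in T\}$. By \eqref{eq:close}, there is a constant $K$ such that every minimizer at any $p'\in\MM$ with $|p'-p|\le h$ is some $A_\ell$ with $\norm{\ell}<K$. For the point $p'=hy$, the value of $h^{-4}J$ on $A_\ell$ is
\[
G(\ell,y)=\sum_i\big|(I+h^2LL^{\mathsf T})^{-1/2}(\ell(u_i)-v_i)\big|^2\;\Psi\big(|u_i+hv_i-Q(h\ell,y)|\big),
\]
where $Q(m,y)$ is the foot of the perpendicular from $y$ to the graph of $m$. On $\norm{\ell}\le K$, $|y|\le3$, the derivatives of $G$ up to order three are bounded by $C$.

The matrix factor and the weight depend on $\ell$ only through $h\ell$, so their $\ell$-derivatives are $O(h)$. Their values are $I+O(h)$ and $\psi_i+O(h+|y-p/h|)$. Hence, for $y$ near $p/h$, \eqref{eq:span} gives
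\[
D_\ell^2G[m,m]=2\sum_i\psi_i|m(u_i)|^2+O(h+|y-p/h|)\norm{m}^2\ge c\norm{m}^2 .
\]
Thus $G(\cdot,y)$ has at most one critical point with $\norm{\ell}<K$. Every minimizer is such a point, which proves uniqueness. By the implicit function theorem, the critical point $\ell(y)$ is a $C^2$ function of $y$ near $p/h$, with first and second derivatives bounded by $C$. Finally, $E(p')$ is the projection onto the graph of $hL(p'/h)$, and the chain rule gives the stated bounds.
\end{proof}

\subsection{The Approximate Isometry}

In this subsection a dot denotes the derivative at $p$ along a unit vector $v\in T_p\MM$.

\begin{lemma}\label{lem:diff}
The map $\PP$ is continuous on $\MM$, and $|\PP(p)-p|\le Ch^k$. On $\MM\setminus R$ it is $C^1$, and
\begin{equation}\label{eq:diff}
\dot\PP=v+\nu+O(h^k),\qquad \nu\perp H(p),\qquad |\nu|\le Ch^k\Big(\frac1h+\sum_i|\dot\omega_i|\Big).
\end{equation}
\end{lemma}

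\begin{proof}
By \eqref{eq:chord}, the samples used in Step 2 satisfy $|x_i|\ge|r_i-p|/2$. So only samples within $2c_1h$ of $p$ have positive weight, at most one $\omega_i$ exceeds $\omega(1/(2c_{\rm qu}))<1$, and each $\omega_i$ is continuous on $\MM$ and $C^1$ off $R$.

For $p'$ near $p$, apply $E(p')$ to an orthonormal basis of $H(p)$ and orthonormalize. By Lemma \ref{lem:frame}, the coordinates $\xi_i$ of $x_i/h$ in this basis satisfy $|\dot\xi_i|\le C/h$. Now apply Lemma \ref{lem:coef} to the samples within $3c_1h$ of $p$. Near $p$ we get $\PP=\sum_ia_ir_i$, with coefficients that are continuous, are $C^1$ off $R$, and satisfy
\begin{equation}\label{eq:abounds}
\sum_i|a_i|\le C,\qquad \sum_i|\dot a_i|\le C\Big(\frac1h+\sum_i|\dot\omega_i|\Big).
\end{equation}
Moreover, every polynomial $F$ on $\RR^D$ of degree at most $k-1$ restricts to one on $H(p')$, so
\begin{equation}\label{eq:reproduce}
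\sum_ia_i(p')\,F(x_i(p'))=F(0).
\end{equation}

Write $E=E(p)$, and let $\varphi$ be the chart over $H(p)$ from (G2), so that $r_i=\varphi(x_i)$. If $f$ has bounded derivatives up to order $k$ near $p$, then \eqref{eq:reproduce}, applied to the Taylor polynomial of $f\circ\varphi\circ E$, gives
\begin{equation}\label{eq:quadrature}
\sum_ia_if(r_i)=f(p)+O(h^k).
\end{equation}
The choice $f(r)=r$ shows that $|\PP(p)-p|\le Ch^k$.

Now let $F$ be the Taylor polynomial of degree $k-1$ of $\varphi\circ E$ at $0$. The remainders $r_i-F(x_i)$ are $O(h^k)$. They are orthogonal to $H(p)$, because $E\circ\varphi$ is affine. Differentiate \eqref{eq:reproduce} with this $F$ held fixed. Since $\dot x_i=\dot E(r_i-p)-Ev$, we obtain
\[
\sum_i\dot a_iF(x_i)=\sum_ia_if(r_i),\qquad\text{where}\quad f(r)=DF\big(E(r-p)\big)\big[Ev-\dot E(r-p)\big].
\]
By Lemma \ref{lem:frame}, $f$ is a polynomial in $r-p$ with bounded coefficients. Also $f(p)=D\varphi(0)Ev=v$. So \eqref{eq:quadrature} shows that the right side is $v+O(h^k)$, and
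\[
\dot\PP=\sum_i\dot a_ir_i=v+\sum_i\dot a_i\big(r_i-F(x_i)\big)+O(h^k).
\]
Take the last sum as $\nu$ and use \eqref{eq:abounds}.
\end{proof}

\subsection{Geodesic Distances on $\Mh$ and on $\MM$}

Since $\PP$ moves points by $O(h^k)$, distinct components of $\MM$ have disjoint compact images. This proves the last assertion of the theorem and lets us work on one component.

\paragraph{Part (a).} If $\omega$ is Lipschitz, then $|\dot\omega_i|\le C/h$, so $|\nu|\le Ch^{k-1}$. The vector $v$ is within $Ch$ of $H(p)$ and $\nu\perp H(p)$, so $\langle v,\nu\rangle=O(h^k)$. As $2k-2\ge k$, formula \eqref{eq:diff} gives
\[
|\dot\PP-v|\le Ch^{k-1}\qquad\text{and}\qquad|\dot\PP|=1+O(h^k)\qquad\text{on }\MM\setminus R .
\]
A simple path meets $R$ finitely many times, so both estimates can be integrated along any simple rectifiable path. Along shortest paths, the first shows that $\PP-\mathrm{id}$ is $Ch^{k-1}$-Lipschitz for the Euclidean distance. Hence $\PP$ is bi-Lipschitz onto its image, and it matches the simple rectifiable paths of $\MM$ with those of $\Mh$. By the second estimate, the lengths of matching paths have ratio $1+O(h^k)$. Taking infima proves (a).

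\paragraph{Part (b).} Extend a path in $\Mh$ from $\PP(p_1)$ to $\PP(p_2)$ by straight segments to $p_1$ and $p_2$. The result stays within $Ch^k$ of $\MM$. Projecting it onto $\MM$ by (G3) gives $\rho\le(1+Ch^k)(\rho^h+Ch^k)$, which is the required lower bound on $\rho^h$.

For the upper bound, cut a unit speed shortest path $\gamma$ from $p_1$ to $p_2$ into at most $1+\rho/h$ arcs of length at most $h$. On one arc only $O(1)$ of the $\omega_i$ are not identically zero, and for these $|r_i-\gamma|\le Ch$. By Lemma \ref{lem:frame}, the vector $x_i=E(\gamma)(r_i-\gamma)$ satisfies
\[
\dot x_i=-\dot\gamma+O(h),\qquad \ddot x_i=\ddot E(r_i-\gamma)-2\dot E\dot\gamma-E\ddot\gamma=O(1).
\]
So $|x_i|^2$ has second derivative $2+O(h)$ and is convex on the arc. Since $\omega$ is monotone with values in $[0,1]$, the function $\omega_i$ rises and falls at most once there, and $\int|\dot\omega_i|\le2$. Integrating \eqref{eq:diff} over all the arcs gives
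\[
\rho^h\le\int|\dot\PP|\le\rho+Ch^{k-1}\rho+Ch^k(1+\rho/h).
\]
This proves (b) and completes the proof of Theorem \ref{thm:main}.\qed

\begin{remark}
In \cite{SL,SAS} the weight in Step 2 is evaluated at $|z_i|$, where $z_i=r_i-q$, instead of at $|x_i|$. The proof covers this variant too. It needs only that $|z_i|\ge|x_i|$, and that $\dot z_i=-\dot\gamma+O(h)$ and $\ddot z_i=O(1)$ along shortest paths. The last two hold because, in the proof of Lemma \ref{lem:frame}, $q(hy)=hQ(h\ell(y),y)$ and $Q(h\ell(y),y)-P_Ty$ is $O(h)$ in the $C^2$ norm.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ABL} E.~Aamari, C.~Berenfeld and C.~Levrard. Optimal reach estimation and metric learning. \emph{Ann. Statist.} 51, 2023. arXiv:2207.06074.

\bibitem{AC} E.~Arias-Castro and P.~A.~Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

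\bibitem{BSLT} M.~Bernstein, V.~de~Silva, J.~C.~Langford and J.~B.~Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University, 2000.

\bibitem{BS} L.~P.~Bos and K.~\v{S}alkauskas. Moving least-squares are Backus--Gilbert optimal. \emph{J. Approx. Theory} 59, 1989.

\bibitem{Demlow} A.~Demlow. Higher-order finite element methods and pointwise error estimates for elliptic problems on surfaces. \emph{SIAM J. Numer. Anal.} 47, 2009.

\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.

\bibitem{HRW} T.~Hangelbroek, C.~Rieger and G.~B.~Wright. Generalized local polynomial reproductions. arXiv:2410.12973.

\bibitem{Kellogg} O.~D.~Kellogg. On bounded polynomials in several variables. \emph{Math. Z.} 27, 1928.

\bibitem{KS} R.~Kimmel and J.~A.~Sethian. Computing geodesic paths on manifolds. \emph{Proc. Natl. Acad. Sci. USA} 95, 1998.

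\bibitem{Levin} D.~Levin. The approximation power of moving least-squares. \emph{Math. Comp.} 67, 1998.

\bibitem{MS} F.~M\'emoli and G.~Sapiro. Distance functions and geodesics on submanifolds of $\RR^d$ and point clouds. \emph{SIAM J. Appl. Math.} 65, 2005.

\bibitem{Mirzaei} D.~Mirzaei. Analysis of moving least squares approximation revisited. \emph{J. Comput. Appl. Math.} 282, 2015.

\bibitem{SAS} B.~Shustin, H.~Avron and B.~Sober. Manifold free Riemannian optimization. arXiv:2209.03269.

\bibitem{SL} B.~Sober and D.~Levin. Manifold approximation by moving least-squares projection (MMLS). \emph{Constr. Approx.} 52, 2020. arXiv:1606.07104.

\bibitem{SRD} B.~Sober, R.~Ravier and I.~Daubechies. Approximating the Riemannian metric from point clouds via manifold moving least squares. arXiv:2007.09885.

\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

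\end{thebibliography}

\appendix
\section{Well-Posedness and Singular Weights}\label{sec:app}

This appendix examines the hypotheses. The proof of Theorem \ref{thm:main} does not depend on it.

\subsection{Existence of the Coordinate System}

The estimate \eqref{eq:close} was proved for every admissible pair with $J=O(h^4)$, so it applies along a minimizing sequence. A limit point of that sequence has $|q-p|\le Ch^2$. It is therefore admissible whenever $\dist(p,R)<h-Ch^2$. Thus (W1) is a restriction only at points almost as far from the samples as possible.

Suppose the last constraint in \eqref{eq:constraints} is relaxed to $\dist(q,R)<\beta h$, with a fixed $1<\beta<c_1-2$. The proof of Lemma \ref{lem:frame} goes through with $\varepsilon=(c_1-2-\beta)/3$ and larger constants. The limit point is now always admissible, so Theorem \ref{thm:main} holds without assuming (W1).

\subsection{Invertibility of the Least-Squares Matrix}

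The condition $c_1>3$ alone does not define $\PP$. For equally spaced samples of a circle with $c_1=4$ and small $h$, at most five samples have positive weight, which is too few when $k=6$.

On the other hand, (W2) holds for small $h$ if $c_1>2(k-1)^2$, and in particular always when $k=2$. This follows from the usual norming-set argument \cite{Wendland}. Fix $s$ with $2(k-1)^2<s<c_1$, and let $B_s$ be the closed ball of radius $s$ in $H(p)$. Lemma \ref{lem:frame} does not use (W2), so the chart $\varphi$ over $H(p)$ is available. For $\xi\in B_s$, a sample within $h$ of $\varphi(h\xi)$ gives a site $\xi_i=x_i/h$ within $1$ of $\xi$. Applying this to points of $B_{s-1}$, we see that each point of $B_s$ is within $2$ of a site that lies in $B_s$.

Kellogg's inequality \cite{Kellogg} states that $|\nabla\pi|\le s^{-1}(k-1)^2\max_{B_s}|\pi|$ on $B_s$, for every $\pi\in\Pi_{k-1}^d$. A site near a maximum point of $|\pi|$ therefore satisfies
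\[
|\pi(\xi_i)|\ge\Big(1-\frac{2(k-1)^2}{s}\Big)\norm{\pi},\qquad \omega_i\ge\omega(s)>0 .
\]
This gives \eqref{eq:unisolvent}.

\subsection{A Weak Singularity Distorts Short Distances}\label{sec:example}

Let $\MM$ be the unit circle with equally spaced samples, let $k=2$, and let $\Phi(t)=t^{-1/2}$ near $0$. Fix a small $h$ and let $p$ tend to a sample $r_j$. Both steps are well posed near $r_j$, as shown above. By uniqueness and reflection symmetry, $H(r_j)$ is the tangent line. So at $p=r_j$ the sites, and the weights $w_i=\theta_2(|x_i(r_j)|)$ for $i\ne j$, are symmetric about $0$.

Freeze all the sites, and all the weights except the $j$-th, at these values. By Lemma \ref{lem:coef}, this changes $\PP(p)$ by $O(|p-r_j|)$. For a symmetric configuration the value of the linear fit at $0$ is the weighted mean of the data. Hence
\[
\PP(p)-\PP(r_j)=\frac{\sum_{i\ne j}w_i(r_i-r_j)}{\theta_2(|x_j(p)|)+\sum_{i\ne j}w_i}+O(|p-r_j|).
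\]
The numerator is nonzero, since the neighbors of $r_j$ have positive weight and all other samples lie strictly on one side of the tangent. The denominator has order $|p-r_j|^{-1/2}$. Therefore
\[
\frac{\rho_\Mh(\PP(p),\PP(r_j))}{\rho_\MM(p,r_j)}\ge\frac{|\PP(p)-\PP(r_j)|}{\rho_\MM(p,r_j)}\longrightarrow\infty .
\]
So the condition $\Phi(0)=\infty$ by itself cannot give \eqref{eq:SRD} for all pairs at once, and the additive term in Theorem \ref{thm:main}(b) cannot be removed in general.

\end{document}
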